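\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\Ut}{\mathsf{U}}
\newcommand{\Ustar}{\mathsf{U}^{*}_{a,b}}
\newcommand{\Ucirc}{\mathsf{U}^{\circ}_{a,b}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\QDC}{\mathsf{Q}_{\mathsf{DC}}}
\newcommand{\QAD}{\mathsf{Q}_{\mathsf{AD}}}

\begin{document}
\title{A Short Proof for the Game of Coding\\ With an Unknown Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{game of coding}, a data collector (DC) commits to an acceptance threshold, and a rational adversary answers with a noise distribution. Akbarinodehi, Moradi, and Maddah-Ali showed that a DC that does not know the adversary's utility can still find a near-optimal threshold, by trying the points of a grid and counting acceptances.

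We give a short proof of this theorem, for the same algorithm and the same constants. It relies on no outside result, not even a concentration inequality. One chain of inequalities shows that a failed run contains an unrepresentative acceptance count. One derivative shows that such a run is exponentially more likely under a nearby model. Summing over runs finishes the proof. We also show that a condition at break points, which the original proof uses tacitly, is necessary. Finally, the same steps cover the elimination variant of the algorithm once its confidence radius is enlarged, and we explain why the original radius does not suffice.
\end{abstract}

\section{Introduction}

Classical error correction needs honest nodes to outnumber adversarial ones, which an open decentralized system cannot promise. Such a system does, however, pay for accepted contributions, so even an adversary prefers not to be rejected. The game of coding \cite{goc} builds on this incentive. A data collector (DC) announces how much disagreement among the reports it will tolerate, and the adversary then weighs the chance of acceptance against the estimation error it can cause. The equilibrium was found for two nodes in \cite{goc}, and for more nodes in \cite{sybil}.

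Computing that equilibrium requires the adversary's utility function. Akbarinodehi, Moradi, and Maddah-Ali \cite{unknown} removed this requirement. Their DC tries each of $n+1$ equally spaced thresholds $k$ times, converts the acceptance frequencies into utility estimates, and keeps the threshold that looks best. Their main theorem \cite[Thm.~1]{unknown} gives values of $n$ and $k$ for which the result is within $\lambda$ of optimal, except with probability less than $\delta$. This line of work is reviewed in \cite{tutorial} and extended to cumulative regret in \cite{regret}.

The proof in \cite{unknown}, the only one we know in print, has three stages. A limiting argument compares the optimum with the best grid point. An analysis of pairwise ranking errors compares that point with the output. A conditioning argument then joins the two comparisons. The proof also imports an equilibrium identity from \cite{goc} and Hoeffding's inequality \cite{hoeffding}. Standard bandit theory suggests a shorter route, namely uniform discretization \cite[Sec.~4.1]{slivkins} followed by the analysis of uniform sampling in \cite{evendar}. That route still passes through the best grid point. It also still rests on Hoeffding's inequality, whose usual proof introduces an exponential moment, bounds it, and optimizes a free parameter.

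In this paper, we prove the theorem from the definitions in two steps. First, we compare the output directly with an arbitrary threshold, so no intermediate optimum, limit, ranking event, or conditioning appears. This shows that in every failed run, some acceptance frequency is far from the true acceptance probability. Second, we slide that probability a fixed distance toward the frequency. A single derivative shows that this multiplies the probability of the run by more than $2(n+1)/\delta$. There are at most $2(n+1)$ ways to slide, so the failed runs have total probability less than $\delta$.

Both steps have well-known ancestors. The first is the usual uniform-error argument for an empirical maximizer; compare the clean events of \cite{slivkins} and \cite[Lemma~1]{regret}. The second is the likelihood-ratio, or encoding, method of \cite{chen,encoding} and \cite[Sec.~3.4]{mulzer}, merged with the calculus step behind Pinsker's inequality so that relative entropy is never needed. The binomial tail bound implicit in it is that of \cite{okamoto,hoeffding}. We claim no new probabilistic tool. The saving over the bandit route is smaller than that over \cite{unknown}, and lies mainly in the second step.

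Section~\ref{sec:model} describes the game, and Section~\ref{sec:prelim} derives the one identity that we need from it. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}. Each of these last two sections ends with the elimination variant \cite[Thm.~2]{unknown}, on which the main proof does not depend.

\textbf{Notation}: We write $[n]=\{1,\dots,n\}$ and use $0^0=1$. The data and the noises are set in boldface. Both utility functions take the error as their first argument.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{unknown}. The DC wants to estimate $\mathbf{u}$, which is uniform on $[-M,M]$, from two reports $\mathbf{y}_1,\mathbf{y}_2$ received in random order. The honest report is $\mathbf{u}+\mathbf{n}_h$, where $\mathbf{n}_h$ has a known symmetric density on $[-\Delta,\Delta]$. The adversarial report is $\mathbf{u}+\mathbf{n}_a$, where $\mathbf{n}_a$ is independent of $\mathbf{u}$ and has a density $g$ picked by the adversary. Given a threshold $\eta\ge 2$, the DC acts as follows.
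\begin{enumerate}
\item \textbf{Accept or Reject}: It accepts exactly when $|\mathbf{y}_1-\mathbf{y}_2|\le\eta\Delta$. This has probability $\PA(g,\eta)$.
\item \textbf{Estimation}: After accepting, it estimates $\mathbf{u}$. The least possible mean squared error, conditioned on acceptance, is $\MMSE(g,\eta)$. It is defined when $\PA(g,\eta)>0$.
\end{enumerate}

The adversary's utility $\QAD(\MMSE,\PA)$ increases strictly in each argument and is hidden from the DC. The DC's utility $\QDC(\MMSE,\PA)$ is non-increasing in the error and non-decreasing in $\PA$. The adversary answers $\eta$ with a maximizer $g^*_\eta$ of its own utility, breaking ties against the DC. Let
\begin{align*}
\alpha(\eta)&\triangleq\PA(g^*_\eta,\eta),\\
\Ut(\eta)&\triangleq\QDC\big(\MMSE(g^*_\eta,\eta),\alpha(\eta)\big).
\end{align*}

The game is repeated, and the adversary is myopic. Thus, whenever the DC commits to $\eta$, the reports are accepted with probability $\alpha(\eta)$, independently of the past. The DC chooses thresholds in $[a,b]$, where $2\le a<b$; the case $a=b$ is trivial. Its goal is to come within $\lambda$ of
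\[
\Ustar\triangleq\sup_{\eta\in[a,b]}\Ut(\eta),
\]
except with probability less than $\delta$.

\section{Preliminaries}\label{sec:prelim}

The DC never observes its estimation error. It can, however, compute the following functions of $x\in[0,1]$, which do not involve $\QAD$:
\begin{align*}
c_\eta(x)&\triangleq\sup\{\MMSE(g,\eta):\PA(g,\eta)\ge x\},\\
F_\eta(x)&\triangleq\QDC\big(c_\eta(x),x\big).
\end{align*}
It was observed in \cite{goc} that
\begin{equation}\label{eq:curve}
\Ut(\eta)=F_\eta\big(\alpha(\eta)\big).
\end{equation}
To see this, note that no $g$ with $\PA(g,\eta)\ge\alpha(\eta)$ has a larger error than $g^*_\eta$, since the adversary would strictly prefer it. Hence $\MMSE(g^*_\eta,\eta)=c_\eta(\alpha(\eta))$, which gives \eqref{eq:curve}.

\section{Main Results}\label{sec:results}

We first recall the regularity condition of \cite{unknown}.

\begin{definition}\label{def:pl}
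Let $L,d>0$. A function $f$ on $[a,b]$ is \emph{$(L,d)$-piecewise Lipschitz} if there are points $a=z_1<\dots<z_v=b$, spaced at least $d$ apart, such that $|f(x)-f(y)|\le L|x-y|$ whenever $x$ and $y$ lie in the same open \emph{piece} $(z_i,z_{i+1})$. We call $z_2,\dots,z_{v-1}$ the \emph{break points}.
\end{definition}

This definition says nothing about the values at the break points. We therefore let $\Ucirc$ be the supremum of $\Ut$ over $[a,b]$ with the break points removed. We have $\Ucirc=\Ustar$ unless the optimum is an isolated spike, that is, a break point where $\Ut$ exceeds both of its one-sided limits. In particular, equality holds if $\Ut$ is continuous from at least one side at every break point.

Algorithm~\ref{alg:base} is \cite[Alg.~2]{unknown}, with its parameters unchanged.

\begin{algorithm}[t]
\caption{Uniform Sampling of Thresholds \cite{unknown}}\label{alg:base}
\begin{algorithmic}[1]
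\State Take positive integers $n>(b-a)\max\{\frac{2L}{\lambda},\frac1d\}$ and $k>\frac{8\ell^2}{\lambda^2}\ln\frac{2(n+1)}{\delta}$.
\State Set $\eta_i=a+\frac{(b-a)(i-1)}{n}$ for $i\in[n+1]$.
\State In each of $k$ rounds, commit once to every $\eta_i$.
\State Let $\hat\alpha_i$ be the fraction of acceptances at $\eta_i$, and set $\hat\Ut_i=F_{\eta_i}(\hat\alpha_i)$.
\State \textbf{Output:} $\hat\eta=\eta_m$, where $m$ is any maximizer of $\hat\Ut_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\Ut$ be $(L,d)$-piecewise Lipschitz, and let $F_\eta$ be $\ell$-Lipschitz on $[0,1]$ for every $\eta\in[a,b]$. For all $\delta,\lambda>0$, the output of Algorithm~\ref{alg:base} satisfies
\begin{equation}\label{eq:main}
\Pr\big(\Ucirc-\Ut(\hat\eta)>\lambda\big)<\delta.
\end{equation}
Moreover, the bound
\begin{equation}\label{eq:printed}
\Pr\big(\Ustar-\Ut(\hat\eta)>\lambda\big)<\delta
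\end{equation}
holds for all $\delta,\lambda>0$ and all admissible $n,k$ if and only if $\Ustar=\Ucirc$.
\end{theorem}

\begin{remark}
The hypotheses above are those of \cite[Thm.~1]{unknown}, whose conclusion is \eqref{eq:printed}. The proof given there uses $\Ustar=\Ucirc$ without saying so, when its Lemma~1 places a near-optimal threshold inside an open piece. By the last assertion, no proof can do without this equality. Thus Theorem~\ref{thm:main} establishes the original statement for every game in which it is true.
\end{remark}

To save commitments, \cite{unknown} also proposes dropping candidates that fall behind. Algorithm~\ref{alg:elim} describes this procedure with an additional parameter $\kappa$. The choice $\kappa=1$ gives \cite[Alg.~3]{unknown}.

\begin{algorithm}[t]
\caption{Sampling With Elimination}\label{alg:elim}
\begin{algorithmic}[1]
\State Take $n$, $k$, and $\eta_i$ as in Algorithm~\ref{alg:base}. All $i$ start active.
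\For{$r=1,\dots,k$}
\State Commit once to $\eta_i$ for every active $i$.
\State Let $\hat\alpha_{i,r}$ be its fraction of acceptances so far.
\State Set $\hat\Ut_{i,r}=F_{\eta_i}(\hat\alpha_{i,r})$, $\epsilon_r=2\ell\sqrt{\frac{\ln(4\kappa(n+1)/\delta)}{2r}}$.
\State Drop each $i$ with $\hat\Ut_{i,r}<\max_{j\text{ active}}\hat\Ut_{j,r}-\epsilon_r$.
\EndFor
\State \textbf{Output:} $\hat\eta=\eta_m$, for an active $m$ maximizing $\hat\Ut_{m,k}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:elim}
Under the hypotheses of Theorem~\ref{thm:main}, Algorithm~\ref{alg:elim} with $\kappa=k$ satisfies \eqref{eq:main} for all $\lambda>0$ and $0<\delta\le1$.
\end{theorem}

The guarantee is stated for $\kappa=1$ in \cite[Thm.~2]{unknown}. However, Lemma~4 of that paper applies a bound for a fixed round to the random rounds in which eliminations occur. The next result shows that the radius itself is at fault. The obstacle is the law of the iterated logarithm, whose role in best-arm identification is known from \cite{lil}.

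\begin{proposition}\label{prop:counter}
Let $\QDC(\MMSE,\PA)=\PA$, and suppose that $\alpha(\cdot)$ is $L$-Lipschitz and non-constant on some interval. Put $\delta=1/2$. There are a subinterval $[a,b]$, a value $\lambda>0$, and admissible $n,k$ such that the hypotheses of Theorem~\ref{thm:main} hold and $\Ustar=\Ucirc$, yet Algorithm~\ref{alg:elim} with $\kappa=1$ violates \eqref{eq:printed}.
\end{proposition}

\begin{remark}
Such adversaries occur for the large-$M$ curve $c_\eta(x)=h^*_\eta(x)/(4x)$ adopted in \cite[Sec.~III]{unknown}, where $h^*_\eta$ is the concave envelope of a function $h_\eta$ defined there. For honest noise uniform on $[-1,1]$ and $w=\eta+2$, that definition gives
\[
h_\eta(x)=\tfrac{(w-2x)^3-(w-4x)^3}{6}=w^2x-6wx^2+\tfrac{28}{3}x^3 .
\]
For $\eta\in[3,4]$, this is concave on $[0,1]$. An adversary with utility $\MMSE\cdot\PA$ therefore maximizes $h_\eta$, and so $\alpha(\eta)=(3-\sqrt2)(\eta+2)/14$. This example concerns the limiting curve; we have not computed $\alpha(\cdot)$ for finite $M$.
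\end{remark}

\section{Proof of Main Results}\label{sec:proofs}

Write $\alpha_i\triangleq\alpha(\eta_i)$. The first lemma is deterministic.

\begin{lemma}\label{lem:chain}
If $|\hat\alpha_i-\alpha_i|\le\frac{\lambda}{4\ell}$ for all $i$, then the output of Algorithm~\ref{alg:base} satisfies $\Ucirc\le\Ut(\hat\eta)+\lambda$.
\end{lemma}

\begin{proof}
Take any $\eta\in[a,b]$ other than a break point. If $\eta$ is on the grid, let $\eta_j=\eta$. Otherwise, the piece containing $\eta$ is longer than the grid spacing, so it contains a grid point $\eta_j$ adjacent to $\eta$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
\Ut(\eta)&\overset{(a)}{\le}\Ut(\eta_j)+\tfrac{\lambda}{2}
\overset{(b)}{\le}\hat\Ut_j+\tfrac{3\lambda}{4}\\
&\overset{(c)}{\le}\hat\Ut_m+\tfrac{3\lambda}{4}
\overset{(b)}{\le}\Ut(\eta_m)+\lambda,
\end{aligned}
\end{equation}
where (a) uses $L(b-a)/n<\lambda/2$, (b) uses \eqref{eq:curve} and the $\ell$-Lipschitz property, and (c) is the choice of $m$.
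\end{proof}

The \emph{transcript} of $r$ rounds is the table $\omega\in\{0,1\}^{(n+1)\times r}$ whose $i$th row records the acceptances at $\eta_i$. Let $x_i$ be the fraction of ones in that row. For a vector $p\in[0,1]^{n+1}$ of acceptance probabilities, $\omega$ has probability
\[
P_p(\omega)\triangleq\prod_{i\in[n+1]}p_i^{\,rx_i}(1-p_i)^{r(1-x_i)} .
\]
The true law is $P_\alpha$, where $\alpha=(\alpha_1,\dots,\alpha_{n+1})$.

\begin{lemma}\label{lem:slide}
Suppose that $P_\alpha(\omega)>0$ and $|x_i-\alpha_i|>t>0$. Let $q$ be obtained from $\alpha$ by moving $\alpha_i$ a distance $t$ toward $x_i$. Then $P_\alpha(\omega)\le e^{-2rt^2}P_q(\omega)$.
\end{lemma}

\begin{proof}
We have $0<\alpha_i<1$, since otherwise $P_\alpha(\omega)>0$ would force $x_i=\alpha_i$. Let $p$ be the vector reached after moving a distance $s\in[0,t]$. Then $0<p_i<1$, and
\[
\frac{\mathrm{d}}{\mathrm{d}s}\ln P_p(\omega)=\frac{r\,|x_i-p_i|}{p_i(1-p_i)}\ge 4r(t-s).
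\]
The right side integrates to $2rt^2$ over $[0,t]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=\lambda/(4\ell)$. Let $q$ range over the at most $2(n+1)$ vectors in $[0,1]^{n+1}$ obtained by changing one coordinate of $\alpha$ by $\pm t$. Let $\mathcal{F}$ be the set of transcripts on which the algorithm can return $\hat\eta$ with $\Ucirc-\Ut(\hat\eta)>\lambda$. Then
\begin{equation}\label{eq:sum}
\begin{aligned}
\sum_{\omega\in\mathcal{F}}P_\alpha(\omega)
&\overset{(a)}{\le}e^{-2kt^2}\sum_q\sum_{\omega\in\mathcal{F}}P_q(\omega)\\
&\overset{(b)}{\le}2(n+1)\,e^{-k\lambda^2/(8\ell^2)}\overset{(c)}{<}\delta,
\end{aligned}
\end{equation}
where (a) combines Lemmas~\ref{lem:chain} and~\ref{lem:slide}, (b) holds because each $P_q$ has total mass one, and (c) is the choice of $k$. This proves \eqref{eq:main}, and hence \eqref{eq:printed} when $\Ustar=\Ucirc$.

For the converse, suppose that $0<\lambda<\Ustar-\Ucirc$. A break point lies on the grid for at most one prime $n$, so for a large prime $n$ the grid misses all of them. Then $\Ut(\hat\eta)\le\Ucirc$ in every run, and the probability in \eqref{eq:printed} equals one.
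\end{proof}

The main theorem is now proved. What follows concerns only the elimination variant. We may suppose that the whole transcript is drawn in advance, and that Algorithm~\ref{alg:elim} reads only the entries it needs. This defines $\hat\alpha_{i,r}$ and $\hat\Ut_{i,r}$ for all $i$ and $r$.

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
Fix $j$ maximizing $\Ut(\eta_j)$. Step (a) of \eqref{eq:chain} gives $\Ucirc\le\Ut(\eta_j)+\lambda/2$. Let $\mathcal{E}(r,t)$ be the event that
\[
\hat\alpha_{j,r}\ge\alpha_j-t\quad\text{and}\quad\hat\alpha_{i,r}\le\alpha_i+t\ \text{ for all } i\ne j .
\]
Sum Lemma~\ref{lem:slide} as in \eqref{eq:sum}, now with $r$ columns and one direction per row. This shows that $\mathcal{E}(r,t)$ fails with probability at most $(n+1)e^{-2rt^2}$. Hence the events $\mathcal{E}(r,\frac{\epsilon_r}{2\ell})$, $r\in[k]$, and $\mathcal{E}(k,\frac{\lambda}{4\ell})$ all hold, except with probability less than $\delta/4+\delta/2$. Assume that they do.

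By its definition, $c_\eta$ is non-increasing, so $F_\eta$ is non-decreasing. On $\mathcal{E}(r,t)$, every $i$ therefore satisfies
\[
\hat\Ut_{i,r}-\hat\Ut_{j,r}\le\Ut(\eta_i)-\Ut(\eta_j)+2\ell t .
\]
For $t=\epsilon_r/(2\ell)$, the right side is at most $\epsilon_r$, so $j$ is never dropped. Consequently, the left side is non-negative for $i=m$ and $r=k$. Taking $t=\lambda/(4\ell)$ gives $\Ut(\eta_m)\ge\Ut(\eta_j)-\lambda/2\ge\Ucirc-\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Here $F_\eta(x)=x$, $\ell=1$, and $\Ut(\eta)=\alpha(\eta)$. A non-constant Lipschitz function has a non-zero derivative $\gamma$ at some interior point. We treat $\gamma>0$ and call this point $a$; the other case is the mirror image. Since $a$ is not a local extremum, $0<\alpha(a)<1$.

Fix an integer $n>8L/\gamma\ge8$. For small $\lambda$, put $b=a+4\lambda/\gamma$ and $d=b-a$. There are no break points, and $n$ is admissible. As $\lambda\to0$,
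\[
\Ut(b)-\Ut(\eta_i)=4\lambda\big(1-\tfrac{i-1}{n}\big)+o(\lambda).
\]
Call $i$ \emph{bad} if $i-1<3n/4$. At least two thirds of the indices are bad, and for small $\lambda$ each bad index has $\Ustar-\Ut(\eta_i)>\lambda$. Since $\kappa=1$, we have $\epsilon_r=C/\sqrt r$ with $C$ independent of $\lambda$.

Consider first an unending run in which every acceptance probability equals $\alpha(a)$. Two candidates can both stay active forever only if the difference $S_r$ of their acceptance counts satisfies $|S_r|\le C\sqrt r$ for all $r$. The law of the iterated logarithm \cite{hw} states that sums of i.i.d.\ variables with mean zero and variance $\sigma^2\in(0,\infty)$ satisfy $\limsup_r S_r/\sqrt{2\sigma^2r\ln\ln r}=1$ almost surely. A current leader is never dropped, so almost surely exactly one candidate eventually remains. By symmetry, its index is uniform. Hence there is an $R$ such that, with probability greater than $0.6$, only one candidate is active after $R$ rounds and it is bad.

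This event depends on $R$ columns of the transcript, so its probability is a polynomial in the acceptance probabilities. As $\lambda\to0$, every $\alpha_i$ tends to $\alpha(a)$, and every admissible $k$ eventually exceeds $R$. Thus, for small $\lambda$, the output is bad with probability greater than $1/2=\delta$.
\end{proof}

\end{document}
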